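# Can Label Refinement Replace Distillation Rounds? The Exact Minimax Error of Self-Distillation with Refined Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-distillation of a linear probe removes label noise over several rounds. Jeong and Chung proposed to replace these rounds by one refinement of the teacher's outputs, and analyzed this shortcut for an exactly block-constant Gram matrix. We determine how far such shortcuts can go when the block structure holds on average and the class indicators still span the top eigenspace. We allow every deterministic scheme that treats instances and classes symmetrically, with an arbitrary adaptively chosen smooth convex loss in each round. Under symmetric label noise, we find the minimax error of $s$ rounds in closed form. Plain self-distillation with a final read-out approaches this value, so refinement between rounds has no worst-case benefit. Consequently, $t$ rounds can be compressed to order $\sqrt t$ and no further. We also show that the single-round shortcut is unstable. Under an arbitrarily small entrywise perturbation of the block model, $(1+o(1))\log(1/\gamma)/\log\log(1/\gamma)$ rounds are necessary and sufficient as the label margin $\gamma$ tends to zero. These results hold for the exact softmax.

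## 1 Introduction

In self-distillation, a model is retrained on its own predictions (Hinton et al., 2015; Furlanello et al., 2018). Jeong and Chung (2025) explained why this helps a linear probe trained on noisy labels. With the softmax linearized, each round applies a spectral filter of the feature Gram matrix to the labels. If the leading eigenvectors are the class indicators, repeated filtering replaces each label by the average label of its true class.

Their second proposal avoids the repetition. A single *partial label learning* (PLL) student is trained on the teacher's two highest-ranked labels. Their Theorem 5.1 states that this student labels every training instance correctly whenever the correct label is the most frequent one in each class.

The two arguments use different properties of the data. Label averaging needs only aligned eigenvectors and an eigengap. The PLL argument needs every feature correlation to be determined by the classes of the two instances, and Jeong and Chung leave open the relaxation to correlations that are so determined on average. This raises two questions. **Under the spectral conditions that make label averaging work, how many rounds can the best refinement rule save?** And **does some bounded-round shortcut survive if the Gram matrix is very close to block-constant?**

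**Our Contributions**

- *The exact minimax error.* For every number of classes, symmetric noise level, eigenvalue ratio and number of rounds, we compute the best worst-case error of a refinement scheme (Theorem 4.1). Below an explicit number of rounds, no scheme can guarantee an improvement on the given labels.
- *A sharp threshold near the block model.* For any fixed correlations and any positive entrywise tolerance, the best worst-case accuracy jumps from chance to 100% at $\log(1/\gamma)/\log\log(1/\gamma)$ rounds (Theorem 5.1).
- *An adversary for convex training.* Both lower bounds follow from a construction that releases the true labels along a prescribed martingale, one step per trained model (Theorem 3.1).

**Related Works** Mobahi et al. (2020) describe repeated self-distillation as spectral filtering, and Das and Sanghavi (2023) analyze one round on a binary block model. Dang et al. (2026) obtain perfect accuracy in a binary model by mixing teacher and student predictions. For ridge regression, Pareek et al. (2024) separate many rounds from one, and Lecoiu et al. (2026) prove that the optimal spectral shrinkage needs as many distillation steps as the covariance has spikes. These separations concern linear mixtures of labels and predictions, so they do not constrain nonlinear rules such as top-two selection.

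Nonlinear retraining is studied by Das et al. (2024). Javanmard et al. (2025) find the optimal refinement within approximate message passing for binary Gaussian models, and Celentano et al. (2020) give exact limits for first-order methods on random designs. Those results are average-case, and each step is a matrix multiplication. Ours are worst-case, and each step is a fully trained model.

Chebyshev acceleration is classical. The quantity $\Delta_s$ in Theorem 4.1 is the bound of Kaniel (1966) and Saad (1980) on the squared sine of the angle between an eigenvector and a Krylov space. Resisting oracles and extremal spectra on Chebyshev nodes are standard in oracle complexity (Nemirovsky, 1992), and banded matrix pencils are familiar from rational Krylov methods (Ruhe, 1984). Lower bounds up to constant or logarithmic factors are known for eigenvector computation from matrix–vector products (Simchowitz et al., 2018; Bakshi and Narayanan, 2023) and for minimization with proximal oracles (Woodworth and Srebro, 2016). Unlike ours, they cover randomized algorithms. What we add is an exact classification error for discrete labels, against an oracle that solves an arbitrary smooth convex training problem in one call.

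## 2 Preliminaries and Overview of Results

**Notation** There are $K\ge2$ classes and $N=Kn$ instances, with $n\ge 2$. We write $e(k)\in\mathbb R^K$ for a one-hot vector, $\mathbf 1$ for an all-ones vector, and $\sigma$ for the row-wise softmax. Label and logit matrices lie in $\mathbb R^{N\times K}$. For these matrices we use
$$\langle F,F'\rangle=\frac{\operatorname{tr}(F^\top F')}{n(K-1)},\qquad \|F\|^2=\langle F,F\rangle .$$
The Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The Chebyshev polynomial of degree $s$ is $T_s$.

### 2.1 Setting: Label Refinement for $K$-class Classification

Instance $i$ has a unit-norm feature vector, a true label $y_i$ and a given label $\hat y_i$. The feature vectors are the rows of $X$, and $\Phi=XX^\top$. Each class occurs $n$ times in each labeling. Let $Z$ and $Z^*$ have rows $e(\hat y_i)-\mathbf 1/K$ and $e(y_i)-\mathbf 1/K$, so that $\|Z\|=\|Z^*\|=1$.

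The corruption matrix is $C_{kk'}=|\{i:y_i=k,\ \hat y_i=k'\}|/n$, and the *margin* is $\min_{k\ne k'}(C_{kk}-C_{kk'})$. *Symmetric noise* with margin $\gamma$ means $C=\gamma I+(1-\gamma)\mathbf 1\mathbf 1^\top/K$. Its corruption rate is $\eta=(1-1/K)(1-\gamma)$.

For $1>c>d\ge0$, the block matrix $\Phi_0$ has unit diagonal, entries $c$ within classes, and entries $d$ between classes. This is the model of Jeong and Chung with one superclass. Let $\mathcal S\subset\mathbb R^N$ be the span of the true class indicators, and put $\Lambda=1-c+n(c-d)$. We relax the block model as follows, for a parameter $\beta\in(0,1)$.

**Assumption 1.** (a) Every instance has average correlation $c$ with the other members of its class, and average correlation $d$ with each other class. (b) The eigenvalues of $\Phi$ on $\mathcal S^\perp$ are at most $\beta\Lambda$.

Part (a) says that $\Phi$ and $\Phi_0$ agree on $\mathcal S$. Thus $\Phi$ has eigenvalue $\Lambda+Nd$ on $\mathbf 1$ and $\Lambda$ on $\mathcal S\cap\mathbf 1^\perp$. Part (b) then says that $\mathcal S$ is the top-$K$ eigenspace and $\lambda_{K+1}\le\beta\lambda_K$. We call $\Phi$ *$\varepsilon$-close* if every entry of $\Phi-\Phi_0$ is at most $\varepsilon$ in absolute value.

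An **$s$-round refinement scheme** knows the parameters $K,n,c,d,\beta,\gamma$. In round $t$, it uses the transcript $\mathcal H=(Z,U^{(1)},\dots,U^{(t-1)})$ to choose a convex differentiable loss $L_t[\mathcal H]:\mathbb R^{N\times K}\to\mathbb R$. It then observes the logits
$$U^{(t)}=X\theta^{(t)},\qquad \theta^{(t)}=\arg\min_\theta\; L_t[\mathcal H](X\theta)+\tfrac12\|\theta\|_F^2 .\tag{1}$$
From the final transcript it outputs a row-stochastic matrix $Q[\mathcal H]$, whose $i$-th row is the law of its prediction for instance $i$. Its error is $1-\frac1N\sum_iQ_{i,y_i}$. As in the proofs of Jeong and Chung, we thus measure recovery of the true labels of the training instances.

The scheme is deterministic and *symmetric*: for every permutation $g$ of rows and columns,
$$L_t[g\mathcal H](gU)=L_t[\mathcal H](U),\qquad Q[g\mathcal H]=gQ[\mathcal H].$$
The dependence on $\mathcal H$ need not be continuous or efficiently computable.

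*Plain self-distillation* with weight decay $\lambda$ uses the loss $\frac1{N\lambda}\sum_i\mathsf{CE}(Y_i^{(t-1)},\sigma(U_i))$. Here $Y^{(0)}$ holds the given one-hot labels and $Y^{(t)}=\sigma(U^{(t)})$. The teacher is round one, so the PLL student has $s=2$. The definition also covers hard labels and top-$k$ labels with ties split evenly, temperatures, sample selection, mixing with earlier labels, and adaptive weight decay.

### 2.2 Overview of Our Results

Put $\kappa=2\operatorname{artanh}\sqrt{1-\beta}$, so that $T_s(2/\beta-1)=\cosh(s\kappa)$.

**Theorem 2.1** (Informal version of Thm. 4.1). *Under symmetric noise, the best worst-case error of an $s$-round scheme equals*
$$\eta\cdot\min\left\{1,\ \frac{1+\gamma}{1+\gamma^2\sinh^2(s\kappa)}\right\}.$$

For example, take $K=100$, $\beta=0.9$ and a corruption rate of 66%. Then every teacher–student pair has worst-case error at least 66%, while the error of plain self-distillation tends to zero with the number of rounds.

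The worst cases of Theorem 2.1 have a small gap $c-d$. The next result fixes $c$ and $d$ at arbitrary values.

**Theorem 2.2** (Informal version of Thm. 5.1). *For any fixed $\varepsilon>0$, perfect accuracy on $\varepsilon$-close Gram matrices takes $(1+o(1))\log(1/\gamma)/\log\log(1/\gamma)$ rounds. With any fixed fraction fewer, the worst-case accuracy is $1/K+o(1)$.*

Complete proofs are in Appendices B–D.

## 3 Revealing the True Labels One Round at a Time

We first fix what the scheme may know after each round, and then find features that enforce this schedule.

A **revelation** consists of:

- a finite probability space $\Omega$ with positive rational masses, on which the permutation group $S_K$ acts and preserves the measure;
- maps $y,\hat y:\Omega\to[K]$ that commute with this action;
- successively finer partitions $\mathcal F_0,\dots,\mathcal F_{s+1}$, each with its cells permuted by $S_K$, such that $\hat y$ is $\mathcal F_0$-measurable and $\mathcal F_{s+1}$ consists of single points.

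Let $m_j=\mathbb E[e(y)-\mathbf 1/K\mid\mathcal F_j]$ and $m_{-1}=0$. We require every increment of this martingale to be nonzero, and set
$$v_j=\left(\frac{\mathbb E\|m_j-m_{j-1}\|_2^2}{1-1/K}\right)^{1/2},\qquad \psi_j=\frac{m_j-m_{j-1}}{v_j},\qquad M=\max_{\Omega}\sum_{j=0}^{s+1}\|\psi_j\|_2^2 .$$
The *profile* $v=(v_0,\dots,v_{s+1})$ is a positive unit vector. The *Bayes error* of the revelation is $1-\mathbb E\max_k\mathbb P(y=k\mid\mathcal F_s)$.

For any positive unit vector $v\in\mathbb R^{s+2}$, let $B$ have columns
$$b_j=e_j/v_j-e_{j+1}/v_{j+1},\qquad j=0,\dots,s,$$
where $e_0,\dots,e_{s+1}$ is the standard basis. These columns form a basis of $v^\perp$. The matrix $D=B^\top B$ is tridiagonal, with $D_{jj}=v_j^{-2}+v_{j+1}^{-2}$ and $D_{j-1,j}=-v_j^{-2}$. We call $v$ **$\beta$-admissible** if some positive diagonal matrix $R$ satisfies
$$(1-\beta)R\preceq D\preceq R.\tag{2}$$

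**Theorem 3.1.** *Suppose a revelation has a $\beta$-admissible profile and $\beta(c-d)M<\min\{\varepsilon,1-c\}$. Then there is a finite list of labels $(y_i,\hat y_i)$, with the same joint law as $(y,\hat y)$, for which the following holds. For every $s$-round scheme, some $\varepsilon$-close Gram matrix satisfying Assumption 1 makes the error of the scheme at least the Bayes error of the revelation.*

*Proof Sketch.* We use the increments $\psi_j$ as features. Every function of the first $t$ steps, however nonlinear, is orthogonal to all later increments. If a round were one multiplication by $\Phi$, it would therefore suffice to couple only consecutive increments.

A trained model instead solves an implicit equation, which can propagate information through all increments at once. We prevent this with a family of Gram matrices indexed by $\tau\in[0,1]^s$, all satisfying Assumption 1. In round $t$, a suitable value of $\tau_t$ cancels the propagation beyond $\psi_t$ without changing earlier answers. Convexity of the loss ensures that this value lies in $[0,1]$. ∎

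**Remark 1** (One dataset for all rules). In the linearized model of Jeong and Chung, round $t$ multiplies the centered targets by $\Phi(\Phi+K^2n\lambda I)^{-1}$. For a fixed $\lambda$, a single Gram matrix then works against all refinement rules simultaneously. Symmetry between classes is not needed in this case, so ties may be broken by class index. See Appendix B.4.

## 4 Exact Minimax Error of Label Refinement

Let $\mathcal E_s$ be the infimum, over $s$-round schemes, of the worst-case error. The worst case ranges over all $n,c,d$ and all datasets that satisfy Assumption 1 and have symmetric noise with margin $\gamma$.

**Theorem 4.1.** *For all $K\ge2$, $s\ge1$, $\beta\in(0,1)$ and rational $\gamma\in(0,1)$,*
$$\mathcal E_s=\Big(1-\frac1K\Big)\min\{1-\gamma,\ \Delta_s\},\qquad \Delta_s:=\frac{1-\gamma^2}{1+\gamma^2\sinh^2(s\kappa)} .$$
*The infimum is unchanged if all $s$ rounds must be plain self-distillation and only $\lambda$ and the final read-out are free.*

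Rationality is no restriction, since every finite dataset has a rational margin. The formula has two regimes. While $\sinh(s\kappa)\le\gamma^{-1/2}$, returning the given labels is optimal. Afterwards the error decreases, eventually by a factor tending to $e^{-2\kappa}$ per round.

*Proof Sketch.* For the upper bound, plain self-distillation with large $\lambda$ computes $\Phi Z,\dots,\Phi^sZ$. A Chebyshev combination of these matrices and $Z$ has squared distance at most $\Delta_s$ from $Z^*$. A randomized rounding turns squared error into classification error with constant one.

For the lower bound, we find an admissible profile whose last increment carries nearly $\Delta_s$ of the variance. We realize it by first revealing which given labels are reliable, and then revealing true labels for a growing fraction of the other instances. These two stages produce the two regimes. ∎

**Corollary 4.1** (Compression of rounds). *Fix $\delta\in(0,\eta)$, let $\ell=\log(2/(\gamma\sqrt\delta))$, and take $t\ge4\ell$ and $\beta=1-\ell/t$. On the datasets of Theorem 4.1:*

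1. *the $t$-th model of plain self-distillation has error at most $\delta$ for sufficiently large $\lambda$;*
2. *some scheme with $\lceil\sqrt{t\ell}\,\rceil$ rounds has error at most $\delta$;*
3. *every scheme with at most $0.4\sqrt{t/\ell}$ rounds has worst-case error at least $\eta$.*

## 5 Number of Rounds Near the Block Model

If $\Phi=\Phi_0$, one round and a read-out suffice at every positive margin. Indeed, the teacher approximates $\Phi_0Z$ (Lemma C.1), and row $i$ of $\Phi_0Z-(1-c)Z$ is $n(c-d)(C_{y_i,\cdot}-\mathbf 1^\top/K)$. The next theorem shows that no bounded number of rounds suffices once any entrywise perturbation is allowed.

**Theorem 5.1.** *Fix $K\ge2$, $1>c>d\ge0$, $\beta\in(0,1)$ and $\varepsilon>0$. Consider datasets whose Gram matrices are $\varepsilon$-close and satisfy Assumption 1.*

*(i) Let $s\ge1$, and let $\rho$ be rational with $0<\rho\le\min\{\varepsilon,1-c,\beta\}/(16(s+2))$. Every $s$-round scheme has accuracy at most $1/K+\rho$ on some such dataset with symmetric noise of margin $\rho^{s+1}$.*

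*(ii) Let $h=K/(c-d)$ and $s\ge2$. Plain self-distillation with $s$ rounds and a read-out has 100% accuracy on every such dataset with margin at least $\gamma$, symmetric or not, provided that*
$$\gamma>2h\left(\frac{h}{(1-\beta)(s-1)}\right)^{s-1}.$$

*Consequently, let $s^*=\log(1/\gamma)/\log\log(1/\gamma)$, fix $\delta\in(0,1)$, and let $\gamma\to0$. Over datasets with margin at least $\gamma$, the best worst-case accuracy is $1/K+o(1)$ for $s\le(1-\delta)s^*$, and is eventually $1$ for $s\ge(1+\delta)s^*$.*

*Proof Sketch.* For (i), we connect the given label to the true label by a chain of $s+1$ noisy copies. Each round advances one step along the chain. For (ii), the identity $\operatorname{tr}\Phi=N$ limits the number of large eigenvalues, and the read-out chooses a polynomial that suppresses them. ∎

**Remark 2** (Comparison with the PLL student). Take $s=2$ in part (i). In every entrywise neighborhood of the block model, every symmetric refinement of the teacher fails on some dataset in which the correct label is the most frequent one in each class. On that dataset the top $K$ eigenvalues and eigenvectors are exactly those of $\Phi_0$, and sufficiently many rounds of plain self-distillation with large $\lambda$ correct every label.

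## 6 Conclusion

Under the spectral conditions that explain label averaging, refining labels between rounds does not improve the minimax error. The available saving comes from combining the outputs of plain self-distillation, and Theorem 4.1 gives its exact size. A single-round guarantee at all margins needs more than aligned eigenvectors, a large eigengap and entrywise closeness to the block model, even when all three hold together.

## Appendix A: Limitations and Future Works

The results are worst-case statements about the training instances. They leave room for refinement to help on particular distributions, as it does in the experiments of Jeong and Chung. The upper bounds use large weight decay and exact arithmetic. Nonconvex losses, including the generalized cross-entropy used in those experiments, and negative ridge penalties are not covered.

Some restriction on the scheme is necessary in exact arithmetic. Suppose a scheme could draw a Gaussian vector $g\in\mathbb R^N$ and observe $\Phi g$ through a linear loss. Almost surely, a vector $x\in\{0,\pm1\}^N$ satisfies $x^\top(\Phi-\Lambda I)g=0$ exactly when $\Phi x=\Lambda x$. Exhaustive search would then recover the classes. Randomized schemes with finite-precision outputs remain open.

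## Appendix B: Proof of Theorem 3.1

For convex differentiable $L$ and positive semidefinite $\Gamma=XX^\top$, the equation
$$U=-\Gamma\,\nabla L(U)\tag{3}$$
has exactly one solution, namely the logits in (1). Indeed, the objective in (1) is strongly convex, and its stationarity condition $\theta=-X^\top\nabla L(X\theta)$ implies (3). Conversely, a solution of (3) gives the stationary point $\theta=-X^\top\nabla L(U)$, which has $X\theta=U$.

### B.1 A Family of Coupling Matrices

Fix $R$ as in (2). For $\tau\in[0,1]^s$, let $R(\tau)$ be the symmetric tridiagonal matrix with the diagonal of $R$ and with
$$R(\tau)_{t-1,t}=\tau_tD_{t-1,t}=-\tau_t/v_t^2,\qquad t=1,\dots,s.$$

**Lemma B.1.** *We have $(1-\beta)R(\tau)\preceq D\preceq R(\tau)$. Hence $A(\tau):=I-BR(\tau)^{-1}B^\top$ fixes $v$ and has its eigenvalues on $v^\perp$ in $[0,\beta]$.*

*Proof.* Fix the diagonal of a symmetric tridiagonal matrix. The set of off-diagonal vectors that make it positive semidefinite is convex. It is also invariant under changing the sign of any one coordinate, by conjugation with a diagonal sign matrix. Multiplying the off-diagonal entries by numbers in $[0,1]$ therefore preserves positive semidefiniteness.

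The matrix $R(\tau)-D$ arises in this way from $R-D$, with factors $1-\tau_t$. The matrix $D-(1-\beta)R(\tau)$ arises from $D-(1-\beta)R$, with factors $1-(1-\beta)\tau_t$. This proves both inequalities, and $R(\tau)\succeq D\succ0$.

Finally, $B^\top v=0$. The eigenvalues of $BR(\tau)^{-1}B^\top$ on $v^\perp$ are those of $R(\tau)^{-1}D$, which lie in $[1-\beta,1]$. ∎

For $1\le t\le s$, let $B_t$ consist of rows $0,\dots,t$ and columns $0,\dots,t-1$ of $B$. Let $R_t$ be the leading $t\times t$ block of $R(\tau)$, and put
$$A_t=I_{t+1}-B_tR_t^{-1}B_t^\top .$$
This matrix depends only on $\tau_1,\dots,\tau_{t-1}$. Since $B_t^\top B_t$ is the leading block of $D$, we have $B_t^\top B_t\preceq R_t$, and so $A_t\succeq0$.

**Lemma B.2.** *Let $x\in\mathbb R^{t+1}$ and $w=A_tx$. If $x_t=\tau_t(x_t-w_t)$, then $A(\tau)(x,0)=(w,0)$ for all values of $\tau_{t+1},\dots,\tau_s$. Here $(\cdot,0)$ denotes padding with zeros.*

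*Proof.* Let $\zeta=R_t^{-1}B_t^\top x$. Then $x-w=B_t\zeta$, so $x_t-w_t=-\zeta_{t-1}/v_t$. We claim that $R(\tau)(\zeta,0)=B^\top(x,0)$. Rows $0,\dots,t-1$ agree by the definition of $\zeta$. Rows after $t$ vanish on both sides. In row $t$, the left side is
$$-\tau_t\zeta_{t-1}/v_t^2=\tau_t(x_t-w_t)/v_t=x_t/v_t,$$
which equals the right side. Therefore $A(\tau)(x,0)=(x,0)-B(\zeta,0)=(w,0)$. ∎

### B.2 The Dataset and Its Gram Matrices

Let $N$ be a large common denominator of the masses in $\Omega$, and take $N\,\mathbb P(\omega)$ numbered copies of each $\omega$. The labels and partitions lift to these instances. So does the action of $S_K$, by keeping the copy number. Both labelings are balanced, because they commute with this action.

Call $F\in\mathbb R^{N\times K}$ *equivariant* if $F_{\pi i,\pi k}=F_{ik}$ for all $\pi\in S_K$. Let $\Psi_j$ be the matrix whose rows are the values of $\psi_j$. These matrices are equivariant and have zero row sums, hence zero column sums. By the martingale property, they are orthonormal, $Z^*=\sum_jv_j\Psi_j$, and for $j\ge1$,
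$$\Psi_j^\top F=0\quad\text{whenever $F$ is $\mathcal F_{j-1}$-measurable.}\tag{4}$$

If $F$ is equivariant, then $\Psi_j^\top F$ commutes with all permutation matrices and has zero column sums. It is therefore a multiple of $\Pi=I_K-\mathbf 1\mathbf 1^\top/K$. Taking traces gives
$$\Psi_j^\top F=n\langle\Psi_j,F\rangle\,\Pi .\tag{5}$$
In particular, the block row $[\Psi_0,\dots,\Psi_{s+1}]/\sqrt n$ has operator norm one.

For a positive semidefinite $A$ indexed by an initial segment of $\{0,\dots,s+1\}$, define
$$\Gamma(A)=\frac\Lambda n\sum_{j,l}A_{jl}\Psi_j\Psi_l^\top+\frac{\Lambda+Nd}N\mathbf 1\mathbf 1^\top\succeq0 .$$
If $F$ is equivariant and $x_j=\langle\Psi_j,F\rangle$, then (5) gives
$$\Gamma(A)F=\Lambda\sum_j(Ax)_j\Psi_j+\frac{\Lambda+Nd}N\mathbf 1\mathbf 1^\top F.\tag{6}$$

Write $\Gamma(A(\tau))=\Gamma(vv^\top)+G$. Since $\sum_jv_j\Psi_j=Z^*$, the entries of $\Gamma(vv^\top)$ are $c+(1-c)/n$ within classes and $d$ between classes. This matrix agrees with $\Phi_0$ on $\mathcal S$ and vanishes on $\mathcal S^\perp$.

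By Lemma B.1, $0\preceq A(\tau)-vv^\top\preceq\beta I$, and this difference annihilates $v$. Hence
$$0\preceq G\preceq\beta\Lambda I,\qquad GZ^*=0,\qquad G\mathbf 1=0,\qquad |G_{ii'}|\le\beta M\Lambda/n .$$
In particular, $G$ vanishes on $\mathcal S$.

It remains to make the diagonal equal to one. The deficit $\delta_i=1-c-(1-c)/n-G_{ii}$ is the same for all copies of a point $\omega$. Since $\Lambda/n\to c-d$, the hypothesis of the theorem gives $\delta_i\in[0,1]$ for large $N$. Let $P$ be block diagonal, with block
$$\delta_i\,\frac{\nu I-\mathbf 1\mathbf 1^\top}{\nu-1}$$
on the $\nu=N\,\mathbb P(\omega)$ copies of $\omega$. For large $N$, we have $0\preceq P\preceq2I\preceq\beta\Lambda I$. The matrix $P$ annihilates every $\mathcal F_{s+1}$-measurable vector, including $\mathcal S$ and the range of $G$. Therefore
$$\Phi(\tau)=\Gamma(A(\tau))+P$$
is a Gram matrix of unit vectors that satisfies Assumption 1.

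Its entries differ from those of $\Phi_0$ by at most $1/n+\beta M\Lambda/n+1/(\min_\omega\nu-1)$. This tends to $\beta M(c-d)<\varepsilon$. All these bounds are uniform in $\tau$, so we fix one $N$ that works for every $\tau\in[0,1]^s$.

### B.3 The Adversary

Fix a scheme. We prove the following by induction on $t=0,\dots,s$.

*CLAIM. There are $\tau_1,\dots,\tau_t\in[0,1]$ such that the transcript of the first $t$ rounds on $\Phi(\tau)$ does not depend on $\tau_{t+1},\dots,\tau_s$, and consists of equivariant $\mathcal F_t$-measurable matrices.*

*Proof.* For $t=0$ the transcript is $Z$. Assume the claim for $t-1$, and let $L$ be the loss chosen in round $t$.

The transcript is fixed by the joint action of $S_K$ on rows and columns. It is also fixed by every row permutation that preserves each cell of $\mathcal F_{t-1}$. By symmetry of the scheme, $L$ is invariant under these permutations, so $\nabla L$ commutes with them. Consequently $\nabla L$ preserves equivariance, $\mathcal F_{t-1}$-measurability and $\mathcal F_t$-measurability.

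Let $U$ solve (3) with the auxiliary matrix $\Gamma(A_t)$, and put $\alpha=-\nabla L(U)$. Since $\Gamma(A_t)$ commutes with the row action of $S_K$, uniqueness makes $U$ equivariant. Its columns lie in the range of $\Gamma(A_t)$, so it is $\mathcal F_t$-measurable. Thus $\alpha$ has both properties too.

Let $x=(\langle\Psi_j,\alpha\rangle)_{j\le t}$ and $w=A_tx$. By (6), the matrix $\bar U=U-\Lambda w_t\Psi_t$ is $\mathcal F_{t-1}$-measurable. So is $\nabla L(\bar U)$, which is therefore orthogonal to $\Psi_t$ by (4). Monotonicity of the gradient of a convex function gives
$$0\le\langle\nabla L(U)-\nabla L(\bar U),\,U-\bar U\rangle=-\Lambda x_tw_t .$$
Choose
$$\tau_t=\frac{|x_t|}{|x_t|+|w_t|}\in[0,1],$$
or $\tau_t=0$ if the denominator vanishes. Because $x_tw_t\le0$, we have $x_t=\tau_t(x_t-w_t)$.

By (4), $\langle\Psi_j,\alpha\rangle=0$ for $j>t$. Also $P\alpha=0$. Lemma B.2 and (6) now show that, for every choice of $\tau_{t+1},\dots,\tau_s$,
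$$\Phi(\tau)\alpha=\Gamma(A_t)\alpha=U .$$
So $U$ solves (3) for $\Phi(\tau)$ and is the output of round $t$. The earlier outputs are unchanged by the induction hypothesis. ∎

For $t=s$, the transcript is fixed by all row permutations that preserve each cell of $\mathcal F_s$. Hence $Q$ is $\mathcal F_s$-measurable, and its accuracy is at most $\mathbb E\max_k\mathbb P(y=k\mid\mathcal F_s)$. This proves Theorem 3.1. ∎

### B.4 Proof of Remark 1

Let $a=K^2n\lambda/\Lambda$, and set every $\tau_t=1/(1+a)$. For $j<t$, let $x=(A_t+aI)^{-1}e_j$ and $w=A_tx$. Then $w_t=-ax_t$, so Lemma B.2 applies and gives
$$A(\tau)(A(\tau)+aI)^{-1}e_j=(w,0).$$
By (4) and (5), an $\mathcal F_{t-1}$-measurable vector is a sum of a constant vector, a vector in $\ker\Phi(\tau)$, and vectors $\Psi_j\xi_j$ with $j<t$. The filter $\Phi(\Phi+a\Lambda I)^{-1}$ sends each $\Psi_j\xi_j$ to $\sum_{l\le t}w_l\Psi_l\xi_j$, with $w$ as above. It therefore maps $\mathcal F_{t-1}$-measurable targets to $\mathcal F_t$-measurable outputs. The induction now needs only symmetry under row permutations. ∎

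## Appendix C: Proof of Theorem 4.1 and Corollary 4.1

Put $\tilde\Phi=\Phi/\Lambda$. Split the columns of $Z$ along $\mathcal S\oplus\mathcal S^\perp$ as $Z=Z_\parallel+Z_\perp$. Row $i$ of $Z_\parallel$ is $C_{y_i,\cdot}-\mathbf 1^\top/K$. Its columns sum to zero because the given labels are balanced, so $\tilde\Phi Z_\parallel=Z_\parallel$. Under symmetric noise, $Z_\parallel=\gamma Z^*$ and $\|Z_\perp\|^2=1-\gamma^2$.

### C.1 Upper Bound

**Lemma C.1.** *In plain self-distillation with the exact softmax, put $H_t=Y^{(t)}-\mathbf 1\mathbf 1^\top/K$ and $W^{(t)}=(KN\lambda/\Lambda)^tH_t$. As $\lambda\to\infty$, we have $W^{(t)}\to\tilde\Phi^tZ$, uniformly over datasets with the given $K,n,c,d$.*

*Proof.* Equation (3) reads $U^{(t)}=\Phi(H_{t-1}-H_t)/(N\lambda)$. The operator norm of $\Phi$ is at most $N$, and the softmax is $1$-Lipschitz. For $\lambda>1$, it follows that
$$\|H_t\|_F\le\|U^{(t)}\|_F\le\frac{\|H_{t-1}\|_F}{\lambda-1}=O(\lambda^{-t}).$$
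The rows of $U^{(t)}$ sum to zero, so Taylor's theorem gives $H_t=U^{(t)}/K+O(\lambda^{-2t})$. Thus $H_t=\Phi H_{t-1}/(KN\lambda)+O(\lambda^{-t-1})$ for $t\ge1$. Equivalently, $W^{(t)}=\tilde\Phi W^{(t-1)}+O(1/\lambda)$, with $W^{(0)}=Z$. ∎

For a polynomial $p(x)=\sum_{j\le s}p_jx^j$, the read-out can compute $p[W]:=\sum_jp_jW^{(j)}$. By the lemma, $p[W]\to p(\tilde\Phi)Z$, uniformly over polynomials with bounded coefficients.

**Lemma C.2.** *There is a permutation-equivariant map $q$ from $\mathbb R^K$ to the probability simplex such that $1-q_k(f)\le\|f-e(k)\|_2^2$ for all $f$ and $k$.*

*Proof.* We need $q_k\ge a_k:=\max\{0,\,2f_k-\|f\|_2^2\}$. If exactly $j$ of the $a_k$ are positive, Cauchy–Schwarz gives
$$\sum_ka_k\le2\sqrt j\,\|f\|_2-j\|f\|_2^2\le1 .$$
Distribute the remaining mass uniformly. ∎

Let $T=\cosh(s\kappa)$ and $p(x)=T_s(2x/\beta-1)/T$. Then $p(1)=1$ and $|p|\le1/T$ on $[0,\beta]$. Hence
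$$p(\tilde\Phi)Z=\gamma Z^*+E,\qquad\langle E,Z^*\rangle=0,\qquad\|E\|^2\le b:=(1-\gamma^2)/T^2 .$$
With $a=\gamma/(\gamma^2+b)$, we obtain
$$\|a\,p(\tilde\Phi)Z-Z^*\|^2\le(1-a\gamma)^2+a^2b=\frac b{\gamma^2+b}=\Delta_s .$$
Apply Lemma C.2 to each row of $a\,p[W]+\mathbf 1\mathbf 1^\top/K$. The error is at most $(1-1/K)\|a\,p[W]-Z^*\|^2$. By choosing $\lambda$ from the known parameters, the scheme brings this bound below $(1-1/K)\Delta_s+\delta$ for any prescribed $\delta>0$.

Returning the given labels instead has error $(1-1/K)(1-\gamma)$. The better of the two read-outs gives the upper bound.

### C.2 Lower Bound

**Lemma C.3.** *For every $\delta>0$, there is a $\beta$-admissible $v$ with all $v_j^2$ rational, $v_0=\gamma$, and $v_{s+1}^2\ge\Delta_s-\delta$.*

*Proof.* Take $0<\beta'<\beta$. Let $\beta'=\xi_0>\dots>\xi_s=0$ be the points at which $T_s(2\xi_j/\beta'-1)=(-1)^j$, and let $\ell_j$ be their Lagrange polynomials. The sign of $\ell_j(1)$ is $(-1)^j$, so interpolation gives
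$$\sum_j|\ell_j(1)|=T':=T_s(2/\beta'-1).$$
Let $\mu$ be the probability measure with mass $\gamma^2$ at $1$ and mass $(1-\gamma^2)|\ell_j(1)|/T'$ at each $\xi_j$. If $\deg p\le s$, interpolation and Cauchy–Schwarz give $p(1)^2\le T'\sum_j|\ell_j(1)|\,p(\xi_j)^2$. Therefore
$$\int p^2\,d\mu\ge p(1)^2\Big(\gamma^2+\frac{1-\gamma^2}{T'^2}\Big).\tag{7}$$

Let $J$ represent multiplication by $x$ in the orthonormal polynomial basis of $L^2(\mu)$, with positive leading coefficients. This $(s+2)\times(s+2)$ matrix is symmetric and tridiagonal, with nonnegative diagonal and positive adjacent entries. Its eigenvalues are $1,\xi_0,\dots,\xi_s$.

Let $v$ be the coordinate vector of the function $\gamma^{-1}1_{\{x=1\}}$. It is a unit vector with $Jv=v$ and $v_0=\gamma$, and it is positive by the Perron–Frobenius theorem. Projecting onto the polynomials of degree at most $s$ and using (7), we get
$$1-v_{s+1}^2=\max_{p\ne0,\ \deg p\le s}\frac{\gamma^2p(1)^2}{\int p^2\,d\mu}\le\frac{\gamma^2}{\gamma^2+(1-\gamma^2)/T'^2}.$$
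The right side tends to $1-\Delta_s$ as $\beta'\uparrow\beta$. Fix $\beta'$ so that $v_{s+1}^2>\Delta_s-\delta$.

Let $R'$ be diagonal with entries $(J_{j,j+1}v_jv_{j+1})^{-1}$. The matrices $I-J$ and $BR'^{-1}B^\top$ have the same off-diagonal entries, and both annihilate the positive vector $v$. They are therefore equal. Thus $R'^{-1}D$ has eigenvalues $1-\xi_j$, which gives $(1-\beta')R'\preceq D\preceq R'$.

Set $R=aR'$ with $1<a<(1-\beta')/(1-\beta)$. Both inequalities in (2) are then strict, so they survive a small change of $v$. Perturb $v_1^2,\dots,v_{s+1}^2$ to nearby positive rationals with the same sum $1-\gamma^2$. ∎

We now build a revelation with this profile. Let $V_j=v_0^2+\dots+v_j^2$. For $j\le s$, define the rational numbers
$$a_j=\min\Big\{1,\frac{V_j-\gamma^2}{\gamma-\gamma^2}\Big\},\qquad a_j'=\max\Big\{0,\frac{V_j-\gamma}{1-\gamma}\Big\},$$
and let $m$ be a common denominator.

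Draw independently a uniform label $\hat y$, a Bernoulli$(\gamma)$ variable $\chi$, and a uniform $u\in\{1/m,2/m,\dots,1\}$. If $\chi=1$, set $y=\hat y$. Otherwise draw $y$ uniformly and independently. This is symmetric noise with margin $\gamma$. Let $\Omega$ be the support of $(y,\hat y,\chi,u)$, with $S_K$ acting on the two labels.

For $j\le s$, let $\mathcal F_j$ reveal $\hat y$ and $u$, reveal $\chi$ when $u\le a_j$, and reveal $y$ when $u\le a'_j$. These partitions are nested. There are two cases.

- **$V_j\le\gamma$.** Then $a'_j=0$. The vector $m_j$ equals $e(\hat y)-\mathbf 1/K$ multiplied by $\chi$ when $u\le a_j$, and by $\gamma$ otherwise. Hence $\mathbb E\|m_j\|_2^2/(1-1/K)=a_j\gamma+(1-a_j)\gamma^2=V_j$. The given label is always a posterior mode, so the least error given $\mathcal F_j$ is $(1-1/K)(1-\gamma)$.
- **$V_j>\gamma$.** Then $a_j=1$. The posterior is a point mass with probability $\gamma+(1-\gamma)a_j'=V_j$, and is uniform otherwise. Again $\mathbb E\|m_j\|_2^2/(1-1/K)=V_j$. The least error given $\mathcal F_j$ is $(1-1/K)(1-V_j)$.

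So the profile is $v$, and the Bayes error is $(1-1/K)\min\{1-\gamma,v_{s+1}^2\}$. Apply Theorem 3.1 with $d=0$ and $c$ sufficiently small, and let $\delta\to0$. This completes the proof of Theorem 4.1. ∎

### C.3 Proof of Corollary 4.1

The $t$-th model predicts the row-wise argmax of $W^{(t)}$. A row of $W^{(t)}/\gamma$ whose unique maximum is not at the true label has squared Euclidean distance at least $1/2$ from the corresponding row of $Z^*$. Also $\|\tilde\Phi^tZ_\perp\|^2\le\beta^{2t}(1-\gamma^2)$. For large $\lambda$, Lemma C.1 therefore bounds the error by $2\beta^{2t}/\gamma^2$. With $\beta=1-\ell/t$, this is at most $2e^{-2\ell}/\gamma^2<\delta$, which proves part 1.

Since $\kappa\ge2\sqrt{\ell/t}$, any $s\ge\sqrt{t\ell}$ has $s\kappa\ge2\ell$. Then $\Delta_s\le(\gamma\cosh2\ell)^{-2}<\delta$, which proves part 2.

Since $\sqrt{\ell/t}\le1/2$, convexity of $\operatorname{artanh}$ gives $\kappa\le2.2\sqrt{\ell/t}$. For $s\le0.4\sqrt{t/\ell}$, we have $\sinh(s\kappa)\le\sinh0.88<1$. Hence $\mathcal E_s=\eta$, which proves part 3. ∎

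## Appendix D: Proof of Theorem 5.1

**Part (i).** Let $k_0$ be a uniform label. For $j=1,\dots,s+1$, let $k_j$ copy $k_{j-1}$ with probability $\rho$ and be redrawn uniformly otherwise. Set $\hat y=k_0$ and $y=k_{s+1}$, and let $\mathcal F_j$ reveal $k_0,\dots,k_j$. This is a revelation on $\Omega=[K]^{s+2}$. Its noise is symmetric with margin $\rho^{s+1}$, and its Bayes accuracy is $1/K+(1-1/K)\rho$.

With $z_j=e(k_j)-\mathbf 1/K$, we have $m_j=\rho^{s+1-j}z_j$. Thus $v_0=\rho^{s+1}$ and $\psi_0=z_0$, while for $j\ge1$,
$$v_j=\rho^{s+1-j}\sqrt{1-\rho^2},\qquad\psi_j=\frac{z_j-\rho z_{j-1}}{\sqrt{1-\rho^2}} .$$
Since $\rho\le1/2$, we get $\|\psi_j\|_2^2\le(1+\rho)/(1-\rho)\le3$. Hence $M\le3(s+2)$. Moreover,
$$\frac{|D_{j,j+1}|}{\sqrt{D_{jj}D_{j+1,j+1}}}\le\frac{v_j}{v_{j+1}}\le\frac54\rho .$$
Gershgorin's theorem gives
$$\big(1-\tfrac52\rho\big)\operatorname{diag}D\preceq D\preceq\big(1+\tfrac52\rho\big)\operatorname{diag}D .$$
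So $v$ is $5\rho$-admissible, with $R=(1+\frac52\rho)\operatorname{diag}D$.

The bound on $\rho$ ensures that $5\rho\le\beta$ and $5\rho(c-d)M<\min\{\varepsilon,1-c\}$. Theorem 3.1, with $5\rho$ in place of $\beta$, proves (i).

**Part (ii).** We use the notation of Appendix C and put $m=s-1$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\tilde\Phi$ on $\mathcal S^\perp$, padded with zeros. They lie in $[0,\beta]$, and their sum is at most $N/\Lambda\le h$. For $r\in[0,\beta]^m$, define
$$p_r(x)=\prod_{j=1}^m\frac{x-r_j}{1-r_j}.$$
For $r=(\mu_1,\dots,\mu_m)$, this polynomial vanishes at the first $m$ eigenvalues. At every later eigenvalue $\mu_l$, the AM–GM inequality gives
$$|p_r(\mu_l)|\le\prod_{j\le m}\frac{\mu_j}{1-\beta}\le\zeta:=\Big(\frac h{(1-\beta)m}\Big)^m .$$
Since $\|Z_\perp\|\le1$, it follows that $\min_r\|p_r(\tilde\Phi)Z_\perp\|\le\zeta$.

The read-out does not know the $\mu_j$. It takes $\hat r$ to be the lexicographically first minimizer of $\|p_r[W]\|$, which is a symmetric choice. For every $r$,
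$$\|p_r(\tilde\Phi)Z\|^2=\|Z_\parallel\|^2+\|p_r(\tilde\Phi)Z_\perp\|^2,$$
and the coefficients of the $p_r$ are uniformly bounded. Lemma C.1 therefore shows that $E:=p_{\hat r}(\tilde\Phi)Z_\perp$ satisfies $\|E\|\le\zeta+o(1)$ as $\lambda\to\infty$, uniformly over the datasets of a given size.

The read-out predicts the row-wise argmax of
$$(x\,p_{\hat r})[W]=Z_\parallel+\tilde\Phi E+o(1),$$
splitting ties evenly. The entries of $\Phi$ are at most one in absolute value. By Cauchy–Schwarz, every entry of $\tilde\Phi E$ is therefore bounded in absolute value by
$$\sqrt N\,\|E\|_F/\Lambda\le h\|E\|\le h\zeta+o(1).$$
By hypothesis $h\zeta<\gamma/2$. In each row of $Z_\parallel$, the true label leads every other label by at least $\gamma$. So all predictions are correct for sufficiently large $\lambda$.

**The threshold.** Fix an integer $a\ge16/\min\{\varepsilon,1-c,\beta\}$. Take $s=\lfloor(1-\delta)s^*\rfloor$ and $\rho=1/(a(s+2))$. Then $\rho\to0$ and
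$$(s+1)\log(1/\rho)=(1-\delta+o(1))\log(1/\gamma),$$
so $\rho^{s+1}\ge\gamma$ for small $\gamma$. Part (i) bounds the worst-case accuracy by $1/K+o(1)$. Shorter schemes can be padded with idle rounds, and uniform guessing attains $1/K$.

For $s=\lceil(1+\delta)s^*\rceil$, the right side of the condition in part (ii) is $\gamma^{1+\delta+o(1)}$. This is smaller than $\gamma$ for small $\gamma$, so the accuracy is 100%. ∎
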